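# Instance-Optimal Inference in Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Ge, Koehler, Ma and Moitra showed that the $r$-sparse topic proportions of a document can be recovered to $\ell_1$ error $\epsilon$ from $O(\lambda_\delta^2r^2\log k/\epsilon^2)$ words. Here $k$ is the number of topics, $\lambda_\delta$ is a condition number of the topic matrix, and $\epsilon>4\delta r$. We give a polynomial-time algorithm that adapts to both the matrix and the document. On every instance, it needs at most a constant times as many words as any method, efficient or not, that certifies comparable accuracy near that instance with valid entrywise error bars. Our guarantee recovers the earlier bound, removes its lower limit on $\epsilon$, and can be smaller by a factor of order $r^2$. We also compare with arbitrary estimators. For every matrix, beyond an explicit document length, the algorithm is minimax for the sum of the $r$ largest errors, up to a logarithmic factor in the number of words.

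## 1 Introduction

Once a topic model has been learned, it is used to determine what new documents are about. This *inference* problem must be solved one document at a time, and documents are short. The main question is therefore how many words an efficient algorithm needs.

Existing answers are stated in terms of a condition number of the topic matrix (Kleinberg and Sandler, 2008; Arora et al., 2016; Bing et al., 2022a). A condition number describes the worst direction in the model. One pair of similar topics makes it large, and the resulting bound then charges every topic of every document for that pair.

This paper gives an algorithm that pays only for the difficulty of the instance at hand. Our lower bounds also hold for each matrix separately.

### 1.1 Setup and Overview

There are $k\ge2$ topics and $D$ words. The columns of a known matrix $A\in\mathbb R^{D\times k}$ are probability distributions on words. A document consists of $n$ independent words drawn from $Ax^*$, where $x^*$ is an unknown probability vector. The goal is to estimate $x^*$ in $\ell_1$ norm, particularly when it has $r\ll k$ significant entries.

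**Earlier guarantees.** The Thresholded Linear Inverse algorithm (TLI) of Arora et al. (2016) applies a fixed approximate inverse of $A$ to the word frequencies and discards small entries. Their main result, Theorem 4.1, gives error $\epsilon$ for $r$-sparse $x^*$ using

$$
n=O\!\left(\lambda_\delta(A)^2\,r^2\log k/\epsilon^2\right)\quad\text{words, provided }\epsilon>4\delta r. \tag{1}
$$

Section 2 defines the condition numbers. They also analyze the maximum likelihood estimator (MLE) on a known support. With all nonzero weights $\Omega(1/r)$, its error is $\widetilde O(\bar\kappa\sqrt{r/n})$, where $\bar\kappa$ is a restricted $\ell_1$ condition number. That result still requires $\Omega(\bar\kappa^2r^2\log k)$ words.

Bing et al. (2022a) analyze the MLE when the support is unknown. Their general bound involves a likelihood-ratio parameter and a restricted condition number of the rows corresponding to frequent words. Under further conditions, including incoherence of $A$, they obtain the rate $\sqrt{r/n}$ up to logarithmic and conditioning factors. Bing et al. (2022b) construct an asymptotically normal estimator for fixed $k$.

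**Local moduli.** We replace the condition number by a separate quantity for each topic and each vector of proportions. Let $\omega_i(x,t)$ be the largest amount by which $x_i$ can change while the word distribution moves by at most $t$ in Hellinger distance.

Moduli of this kind go back to Donoho and Liu (1991). The worst-case value $\max_x\omega_i(x,t)$ is attained by an affine estimator (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Polyhedral estimates combine linear statistics that are fixed in advance (Juditsky and Nemirovski, 2020). However, different topics are hard at different points $x$, so adding their worst-case errors is wasteful. The best linear statistic for a topic can also depend on the rest of the document.

**One estimate for all coordinates.** We compute a single vector $\hat x$ such that, with high probability,

$$
|\hat x_i-x_i^*|\le\tfrac32\,\omega_i(\hat x,t)\quad\text{for all }i,\qquad t\approx\sqrt{(\log k)/n}. \tag{2}
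$$

This would be immediate if $A\hat x$ were within Hellinger distance $t$ of $Ax^*$, but such accuracy is impossible in general. Instead, we make $A\hat x$ close to a collection of distributions, each of which witnesses one bound on one coordinate.

The algorithm repeatedly computes a weighted barycenter of these witnesses and reweights them by square-root likelihood ratios. This mechanism is a variant of the online estimator of Appel and Kosoy (2025) for convex sets of distributions. Bousquet et al. (2019) used a related idea in total variation. We apply the mechanism to linear penalties at several scales, which yields (2) and a guarantee localized at $x^*$.

**Main results.** Theorem 4.1 gives $\ell_1$ error $\epsilon$ from $O(\log k/t^2)$ words whenever, near $x^*$, the moduli of its significant topics sum to at most $\epsilon/5$. It makes no other assumption on $A$. The algorithm does not need the sparsity, the support, or a lower bound on the nonzero weights. The theorem has four consequences.

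1. **It strengthens (1).** For every $\epsilon\le1$ and every $r$-sparse $x^*$, it suffices to have
$$
n=O\!\left(\min\{\lambda_{1/(8r)}(A)^2r^2,\ \kappa(A)^2r\}\cdot\log k/\epsilon^2\right)
$$
words (Corollary 5.1). This implies (1) for all $\epsilon\le1/2$, and the bias $\delta$ no longer limits the accuracy.

2. **It goes beyond condition numbers and fixed inverses.** In Example 5.3 the dependence on $r$ is linear, whereas the two expressions in the minimum are at least of order $r^3$ and $r^2$. In Example 5.4 it is $r^{3/2}$, whereas the variance of every fixed inverse calls for $r^2$.

3. **It is instance-optimal among methods with error bars.** Suppose a method with valid entrywise error bars, such as TLI, certifies accuracy $\epsilon/25$ near $x^*$ from $n_0$ words. Then our algorithm has error at most $\epsilon$ from $O(n_0)$ words (Corollary 6.2).

4. **It is nearly minimax for every matrix.** For the sum of the $r$ largest errors, it matches every estimator once $n\ge4\kappa(A)^2r\log(40k)$, up to a logarithmic factor in the number of words (Theorem 6.3).

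The improvement is in document length. Our algorithm solves a convex program for each word, so it is much slower than TLI. We also do not claim optimality against estimators that give no error bars and need only work on sparse vectors.

## 2 Notations and Setup

Let $\mathcal S_k$ be the probability simplex in $\mathbb R^k$, and let $e_i$ be the $i$th basis vector. We write $\|v\|_{(r)}$ for the sum of the $r$ largest absolute entries of $v$, so $\|v\|_{(k)}=\|v\|_1$. For $x,z\in\mathcal S_k$,

$$
\|x-z\|_1=2\sum_i(x_i-z_i)_+. \tag{3}
$$

In particular, $\|x-z\|_1\le2\|x-z\|_{(r)}$ if $x$ is $r$-sparse. The symbols $\Pr_x$ and $\mathbb E_x$ refer to a document drawn from $Ax$. If a document is given as a bag of words, we read it in uniformly random order. Running times count arithmetic operations on real numbers.

**Distances between distributions.** For distributions $p,q$ on words, put

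$$
h(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad \rho(p,q)=\sum_w\sqrt{p_wq_w},\qquad d(p,q)=-2\log\rho(p,q).
$$

The function $\rho$ is jointly concave and $h^2=2(1-\rho)$. Hence $h^2$ and $d$ are jointly convex, and $d\ge h^2$. We also use the elementary bounds

$$
h^2\le\|p-q\|_1\le2h,\qquad |p_w-q_w|\le2h\sqrt{p_w}+h^2. \tag{4}
$$

**Condition numbers.** Let $|B|_\infty$ be the largest absolute entry of a matrix $B$. Following Arora et al. (2016) and Kleinberg and Sandler (2008), define

$$
\lambda_\delta(A)=\min\{|B|_\infty:\ |BA-\mathrm{Id}|_\infty\le\delta\},\qquad
\kappa(A)=\sup_{v\ne0}\frac{\|v\|_1}{\|Av\|_1}.
$$

Either may be infinite, and $\lambda_\delta(A)$ is nonincreasing in $\delta$.

## 3 Local Moduli of a Topic Matrix

**Definition 3.1.** For $x\in\mathcal S_k$ and $t>0$, the *local modulus* of topic $i$ is

$$
\omega_i(x,t)=\max\{|z_i-x_i|:\ z\in\mathcal S_k,\ h(Ax,Az)\le t\}.
$$

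Write $\omega(x,t)$ for the vector of these numbers. For $S\subseteq[k]$, define

$$
M_{S,\epsilon}(x^*,t)=\sup_{x\in\mathcal S_k,\ \|x-x^*\|_1\le\epsilon}\ \sum_{i\in S}\omega_i(x,t),
\qquad
M_r(t)=\sup_{x\in\mathcal S_k}\|\omega(x,t)\|_{(r)}.
$$

The first quantity depends on the document, while the second depends only on the matrix. If $|S|\le r$, then $M_{S,\epsilon}(x^*,t)\le M_r(t)$. Each $\omega_i(x,t)$ is nondecreasing in $t$ and is the larger of the values of two convex programs.

**Lemma 3.2.** For all $x,z\in\mathcal S_k$ and $t>0$,

$$
|z_i-x_i|\le\omega_i(x,t)\max\{1,\ h^2(Ax,Az)/t^2\},
\qquad
\omega_i(x,t)\ge\min\{1/2,\ t^2/4\}.
$$

*Proof.* The first bound holds by definition if $h(Ax,Az)\le t$. Otherwise set $\theta=t^2/h^2(Ax,Az)$. By convexity of $h^2$, the point $x+\theta(z-x)$ is feasible in Definition 3.1. Thus $\theta|z_i-x_i|\le\omega_i(x,t)$.

For the second bound, set $\theta=\min\{1,t^2/2\}$. By (4), every point $x+\theta(e_j-x)$ is feasible. The choices $j=i$ and $j\ne i$ change coordinate $i$ by $\theta(1-x_i)$ and $\theta x_i$. One of these is at least $\theta/2$. ∎

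Condition numbers give upper bounds on the moduli. The following proposition is proved in Section 5.

**Proposition 3.3.**

(a) If $x^*$ has support $S$ with $|S|\le r$, then $M_{S,\epsilon}(x^*,t)\le\frac83\lambda_{1/(8r)}(A)\,rt+\epsilon/6$.

(b) With $a=3\kappa(A)\sqrt r\,t$, we have $M_r(t)\le a(1+a)$.

## 4 Recovery Guarantees in the $\ell_1$-Norm

The algorithm keeps a witness $z_j$ for each coordinate, scale and sign. A linear penalty pushes that coordinate of the witness up or down. The divergence $d$ ties all the witnesses to a common center $m$.

---

**Algorithm 1: Reweighted Barycenter**

**Input:** The matrix $A$, words $w_1,\dots,w_n$, a failure probability $\alpha\in(0,1)$, and a finite set $\mathcal T$ of positive scales.

**Output:** An estimate $\hat x\in\mathcal S_k$.

1. Let $J=[k]\times\mathcal T\times\{-1,1\}$ and $N=|J|$. Set
$$
t^2=\frac{16(\log(N/\alpha)+6)}{n},\qquad \tilde A_{wi}=\frac{nA_{wi}+1/D}{n+1}.
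$$
For each $j=(i,\tau,\xi)\in J$, set $c_j=\xi t^2e_i/(2\tau)$ and $W_j=1$.

2. For $s=1,\dots,n$:

   (a) Put $\pi_j=W_j/\sum_{j'}W_{j'}$. Over $m\in\mathcal S_k$ and $z_j\in\mathcal S_k$ for $j\in J$, minimize the convex function
$$
G=\sum_{j\in J}\pi_j\left[\langle c_j,z_j\rangle+d(\tilde Am,\tilde Az_j)\right].
$$

   (b) Record $m^{(s)}=m$. With $p=\tilde Am$ and $q_j=\tilde Az_j$, define
$$
U_j(w)=\frac{\sqrt{q_j(w)/p(w)}}{\rho(p,q_j)},\qquad
V_j(w)=\frac{\sqrt{p(w)/q_j(w)}}{\rho(p,q_j)}.
$$

   (c) Read $w_s$ and replace each $W_j$ by $W_jU_j(w_s)$.

3. Return $\hat x=\frac1n\sum_{s=1}^n m^{(s)}$.

---

The functions $V_j$ are used only in the analysis. Step 2(a) need not be solved exactly, and Appendix A gives a polynomial-time implementation.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for every topic matrix $A$, every $x^*\in\mathcal S_k$ and every $\epsilon\in(0,1]$. Suppose $S\subseteq[k]$ and $t_0>0$ satisfy

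$$
\sum_{i\notin S}x_i^*\le\epsilon/10,\qquad M_{S,\epsilon}(x^*,t_0)\le\epsilon/5.
$$

Run Algorithm 1 with $\mathcal T=\{2^{-l}\epsilon:0\le l\le\lceil\log_2(4k)\rceil\}$ on $n\ge C\log(k/\alpha)/t_0^2$ words. Then $\|\hat x-x^*\|_1\le\epsilon$ with probability at least $1-\alpha$.

With a different set of scales, the algorithm also reports its own accuracy.

**Theorem 4.2.** Run Algorithm 1 with $\mathcal T=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$. For every $A$ and every $x^*\in\mathcal S_k$, with probability at least $1-\alpha$,

$$
|\hat x_i-x_i^*|\le\tfrac32\,\omega_i(\hat x,t)\quad\text{for all }i.
$$

Here $t^2=O(\log(k\log_2(2n)/\alpha)/n)$, which is $O(\log(k/\alpha)/n)$ when $n\le2^k$.

We begin with the optimality conditions of Step 2(a). They are the only property of that step that we use.

**Lemma 4.3.** A minimizer in Step 2(a) satisfies, for every $x\in\mathcal S_k$,

$$
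\sum_j\pi_j\langle\tilde Ax,U_j\rangle\le1+\frac1n, \tag{5}
$$

$$
\langle\tilde Ax,V_j\rangle\le1+\langle c_j,x-z_j\rangle+\frac1n\quad\text{for all }j\in J. \tag{6}
$$

*Proof.* All entries of $\tilde A$ are positive, so $G$ is differentiable. The gradients of $d(p,q_j)$ in $p$ and $q_j$ are $-U_j$ and $-V_j$. Also, $\langle p,U_j\rangle=\langle q_j,V_j\rangle=1$.

The derivatives of $G$ when $m$ moves toward $x$, and when $z_j$ moves toward $x$, are therefore

$$
1-\sum_j\pi_j\langle\tilde Ax,U_j\rangle
\qquad\text{and}\qquad
\pi_j\left[\langle c_j,x-z_j\rangle+1-\langle\tilde Ax,V_j\rangle\right]. \tag{7}
$$

Both are nonnegative at a minimizer, and $\pi_j>0$. This proves (5) and (6) even without the terms $1/n$, which we reserve for numerical error. ∎

Call $x\in\mathcal S_k$ *consistent* if, for every $(i,\tau,\xi)\in J$, some $z\in\mathcal S_k$ satisfies

$$
\frac{h^2(Ax,Az)}{t^2}+\frac{\xi(z_i-x_i^*)}{\tau}\le\frac14. \tag{8}
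$$

The consistent points form a convex set because $h^2$ is jointly convex. This set contains $x^*$, as one sees by taking $z=x^*$.

**Lemma 4.4.** With probability at least $1-\alpha$, the output $\hat x$ is consistent.

*Proof.* We mark the quantities of round $s$ with a superscript $(s)$. They depend only on $w_1,\dots,w_{s-1}$. For $0\le u\le n$, define

$$
W_{j,u}=\prod_{s\le u}U_j^{(s)}(w_s),\qquad
Y_{j,u}=\prod_{s\le u}\left[V_j^{(s)}(w_s)\exp\langle c_j,z_j^{(s)}-x^*\rangle\right].
$$

The true word distribution satisfies $Ax^*\le(1+1/n)\tilde Ax^*$ entrywise. Apply (5) and (6) at $x=x^*$, and use $1+b\le e^b$. Conditionally on the first $s-1$ words, this gives

$$
\mathbb E\sum_jW_{j,s}\le e^{2/n}\sum_jW_{j,s-1},\qquad
\mathbb E\,Y_{j,s}\le e^{2/n}Y_{j,s-1}.
$$

Hence $\mathbb E\sum_j(W_{j,n}+Y_{j,n})\le2e^2N$. By Markov's inequality, the sum is at most $2e^2N/\alpha$ with probability at least $1-\alpha$. On that event, the AM–GM inequality gives $W_{j,n}Y_{j,n}\le(e^2N/\alpha)^2$ for every $j$.

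The observed word cancels in this product, since $U_j(w)V_j(w)=\exp d(p,q_j)$ for every $w$. Taking logarithms, we obtain

$$
\sum_{s=1}^n\left[d(\tilde Am^{(s)},\tilde Az_j^{(s)})+\langle c_j,z_j^{(s)}-x^*\rangle\right]\le2\log(N/\alpha)+4.
$$

Let $\bar z_j=\frac1n\sum_sz_j^{(s)}$. Since $d\ge h^2$ and $h^2$ is jointly convex,

$$
h^2(\tilde A\hat x,\tilde A\bar z_j)+\langle c_j,\bar z_j-x^*\rangle\le\frac{2\log(N/\alpha)+4}{n}.
$$

It remains to replace $\tilde A$ by $A$. For every $x\in\mathcal S_k$, (4) gives $h^2(Ax,\tilde Ax)\le2/n$. The triangle inequality then gives $h^2(Ax,Az)\le2h^2(\tilde Ax,\tilde Az)+16/n$. Therefore

$$
\tfrac12h^2(A\hat x,A\bar z_j)+\langle c_j,\bar z_j-x^*\rangle\le\frac{2\log(N/\alpha)+12}{n}=\frac{t^2}{8}.
$$

Dividing by $t^2/2$ yields (8) with $z=\bar z_j$. ∎

The error of a consistent point is controlled by the moduli at that same point.

**Lemma 4.5.** If $x$ is consistent, $\tau\in\mathcal T$ and $\omega_i(x,t)\le\tau$, then $|x_i-x_i^*|\le\omega_i(x,t)+\tau/4$.

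*Proof.* Fix a sign $\xi$ and take $z$ from (8). Put $b=h^2(Ax,Az)/t^2$. Lemma 3.2 gives $\xi(x_i-z_i)\le\omega_i(x,t)+\tau b$, and (8) gives $\xi(z_i-x_i^*)\le\tau/4-\tau b$. Adding these proves the bound for each sign. ∎

Theorem 4.1 assumes a bound on the moduli only near $x^*$, and we do not yet know that $\hat x$ lies there. Convexity of the set of consistent points closes this gap.

*Proof of Theorem 4.1.* Since $N=O(k\log k)$, a large enough $C$ ensures $t\le t_0$. Suppose $\hat x$ is consistent but $\|\hat x-x^*\|_1>\epsilon$. Let $x$ be the point on the segment from $x^*$ to $\hat x$ with $\|x-x^*\|_1=\epsilon$. Then $x$ is consistent and $\sum_{i\in S}\omega_i(x,t)\le\epsilon/5$.

For $i\in S$, choose the smallest $\tau\in\mathcal T$ with $\tau\ge\omega_i(x,t)$. It exists because $\epsilon\in\mathcal T$, and it satisfies $\tau\le2\omega_i(x,t)+\epsilon/(4k)$. Lemma 4.5 gives

$$
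|x_i-x_i^*|\le\tfrac32\,\omega_i(x,t)+\frac{\epsilon}{16k}.
$$

Using (3), we conclude that

$$
\epsilon=\|x^*-x\|_1\le2\sum_{i\in S}|x_i-x_i^*|+2\sum_{i\notin S}x_i^*
\le\left(\frac35+\frac18+\frac15\right)\epsilon<\epsilon.
$$

This is a contradiction. The theorem now follows from Lemma 4.4. ∎

*Proof of Theorem 4.2.* Since $t^2\ge96/n$, Lemma 3.2 gives $1/(2n)\le\omega_i(x,t)\le1$ for every $x$ and $i$. So some $\tau\in\mathcal T$ lies between $\omega_i(x,t)$ and $2\omega_i(x,t)$. By Lemma 4.5, every consistent $x$ satisfies $|x_i-x_i^*|\le\frac32\omega_i(x,t)$ for all $i$. Apply Lemma 4.4. ∎

**Remark 1.** The last bound holds for every consistent point, so the proof of Theorem 4.1 also works with the scales of Theorem 4.2. When $n\le2^k$, the algorithm therefore does not need to know $\epsilon$.

**Remark 2.** The error bars can be combined with any other estimate $x'$, such as the MLE. Among the points of $\mathcal S_k$ lying within all the bars, choose one closest to $x'$ in $\ell_1$. When the bars contain $x^*$, this point has error at most $2\|x'-x^*\|_1$. Its error in each coordinate is also at most the length of that coordinate's interval.

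## 5 Explicit Rates

We first express the guarantee in terms of condition numbers. We then show that even this bound can be far from the algorithm's performance.

**Corollary 5.1.** Let $x^*$ be $r$-sparse and let $\epsilon\in(0,1]$. Algorithm 1 has $\ell_1$ error at most $\epsilon$ with probability at least $1-1/k$, using

$$
O\!\left(\min\{\lambda_{1/(8r)}(A)^2r^2,\ \kappa(A)^2r\}\cdot\log k/\epsilon^2\right)\ \text{words}.
$$

*Proof.* By Proposition 3.3, Theorem 4.1 applies both with $t_0=\epsilon/(80r\lambda_{1/(8r)}(A))$ and with $t_0=\epsilon/(20\kappa(A)\sqrt r)$. ∎

If $\epsilon\le1/2$, every $\delta$ allowed in (1) is less than $1/(8r)$, so the corollary implies (1). If $A$ has a nontrivial kernel, then $\lambda_\delta(A)=\infty$ for $\delta<1/k$, and (1) gives nothing for $\epsilon\le4r/k$. The corollary reaches every accuracy as long as $\lambda_{1/(8r)}(A)$ is finite.

To prove Proposition 3.3(b), we measure all the relevant perturbations in one Euclidean norm. Assume $A$ is injective. Call $(u,F)$ *admissible* if $u\in\mathcal S_k$ and $F$ is a nonzero subspace of vectors that sum to zero and are supported in $\operatorname{supp}(u)$. On $F$, define the Fisher information norm and its coordinate widths by

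$$
\|v\|_u^2=\sum_{w:(Au)_w>0}\frac{(Av)_w^2}{(Au)_w},\qquad
\sigma_j=\max\{v_j:\ v\in F,\ \|v\|_u\le1\}.
$$

For $v\in F$, the vector $Av$ vanishes wherever $Au$ does. Cauchy–Schwarz therefore gives $\|Av\|_1\le\|v\|_u$, as in the MLE analysis of Arora et al. (2016). In particular, $\|\cdot\|_u$ is a Euclidean norm on $F$. If $g$ is a standard Gaussian vector for this norm, then $g_j\sim N(0,\sigma_j^2)$.

**Lemma 5.2.** Let $A$ be injective. For every $x\in\mathcal S_k$, $t>0$ and $r\in[k]$, there is an admissible pair with

$$
\|\omega(x,t)\|_{(r)}\le2t(1+2t\|\sigma\|_1)\|\sigma\|_{(r)},\qquad
\|\sigma\|_1\le\kappa(A)\sqrt{\pi r/2}.
$$

*Proof.* Let $S$ index the $r$ largest moduli. For $i\in S$, let $z^{(i)}$ attain $\omega_i(x,t)$, and put $v^{(i)}=z^{(i)}-x$. These vectors are nonzero by Lemma 3.2, and we take $F$ to be their span. Let $\bar u$ be the entrywise maximum of $x$ and all the $z^{(i)}$. Set $Z=\|\bar u\|_1\ge1$ and $u=\bar u/Z$. Then $(u,F)$ is admissible.

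We have $A\bar u\ge\max\{Ax,Az^{(i)}\}$ entrywise. The scalar inequality $(p-q)^2\le4\max\{p,q\}(\sqrt p-\sqrt q)^2$ thus gives $\|v^{(i)}\|_u^2\le4Zt^2$. Hence

$$
|v_j^{(i)}|\le2t\sqrt Z\,\sigma_j\quad\text{for all }i\in S,\ j\in[k]. \tag{9}
$$

It follows that $\bar u_j\le x_j+2t\sqrt Z\sigma_j$. Summing over $j$ and dividing by $\sqrt Z\ge1$ gives $\sqrt Z\le1+2t\|\sigma\|_1$. Taking $j=i$ in (9) and summing over $S$ proves the first claim.

For the second claim, $\dim F\le r$, so

$$
\sqrt{2/\pi}\,\|\sigma\|_1=\mathbb E\|g\|_1\le\kappa(A)\,\mathbb E\|g\|_u\le\kappa(A)\sqrt r.\qquad∎
$$

*Proof of Proposition 3.3.* Part (b) is trivial if $\kappa(A)=\infty$. Otherwise it follows from Lemma 5.2, since $2\sqrt{\pi/2}\le3$.

Part (a) is the standard cone argument from sparse recovery. Let $B$ attain $\lambda=\lambda_{1/(8r)}(A)$. Suppose $\|x-x^*\|_1\le\epsilon$ and $h(Ax,Az)\le t$, and put $v=z-x$. By (3), $x$ has mass at most $\epsilon/2$ outside $S$, and hence $\|v\|_1\le2r\|v\|_\infty+\epsilon$. Writing $v=BAv-(BA-\mathrm{Id})v$ and using (4), we get

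$$
\|v\|_\infty\le2\lambda t+\frac{\|v\|_1}{8r}\le2\lambda t+\frac{\|v\|_\infty}{4}+\frac{\epsilon}{8r}.
$$

Thus $\omega_i(x,t)\le\frac83\lambda t+\epsilon/(6r)$ for every $i$. Sum over $S$. ∎

**Example 5.3 (two similar topics).** Let $A$ be the identity matrix, except for its upper left block

$$
\frac12\begin{pmatrix}1+r^{-1/2}&1-r^{-1/2}\\1-r^{-1/2}&1+r^{-1/2}\end{pmatrix}.
$$

Then $\|A(e_1-e_2)\|_1=2/\sqrt r$. Hence $\lambda_\delta(A)\ge(1-2\delta)\sqrt r/2$. The $\ell_1$ condition number is at least $\sqrt r$, even when restricted to 2-sparse vectors. So (1) asks for $\Omega(r^3\log k/\epsilon^2)$ words, and a rate of the form $\bar\kappa\sqrt{r/n}$ asks for $\Omega(r^2/\epsilon^2)$.

On the other hand, (4) gives $\omega_1,\omega_2\le2\sqrt r\,t$, and $\omega_i\le2t\sqrt{x_i}+t^2$ for $i\ge3$. Thus $M_r(t)\le6\sqrt r\,t+rt^2$. By Theorem 4.1, $O(r\log k/\epsilon^2)$ words suffice for every $r$-sparse $x^*$.

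**Example 5.4 (the best inverse depends on the document).** Take the complete graph on $2r+1$ vertices, with $r$ large, and set $\beta=1/(2\sqrt r)$. There is a word $0$, a word $a$ for each vertex, and a word $(f,a)$ for each edge $f$ and endpoint $a\in f$. The topics are as follows.

- A blank topic always emits $0$.
- A vertex topic $a$ emits $a$ with probability $1/2$, and each of its $2r$ words $(f,a)$ with probability $1/(4r)$.
- An edge topic $f$ emits each of its two words $(f,a)$ with probability $\beta$, and otherwise emits $0$.

For $p=Ax$ we have $p_{(f,a)}=\beta x_f+x_a/(4r)$. Thus either endpoint determines $x_f=(p_{(f,a)}-p_a/(2r))/\beta$. Using the endpoint of smaller weight in (4) gives

$$
\omega_f(x,t)=O\!\left(t\,r^{1/4}\sqrt{x_f}+t\sqrt{\min_{a\in f}x_a}+t^2\sqrt r+t/\sqrt r\right).
$$

We have $\sum_f(\min_{a\in f}x_a)^2\le(\sum_ax_a)^2\le1$. By Hölder's inequality, the sum of $\sqrt{\min_{a\in f}x_a}$ over any $r$ edges is at most $r^{3/4}$.

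A vertex topic has modulus $O(t\sqrt{x_a}+t^2)$. The blank topic has modulus $O(t\sqrt r)$, because $\sum_ax_a=2\sum_ap_a$ and $\sum_fx_f=(\sum_{(f,a)}p_{(f,a)}-\sum_ap_a)/(2\beta)$. Altogether $M_r(t)=O(r^{3/4}t+r^{3/2}t^2)$. So $O(r^{3/2}\log k/\epsilon^2)$ words suffice for every $r$-sparse $x^*$.

Now fix any $B$ with $|BA-\mathrm{Id}|_\infty\le1/4$. The blank topic forces $|B_{f,0}|\le1/4$. Topic $f$ then forces $B_{f,(f,a)}\ge\sqrt r/2$ for some endpoint $a$, and we assign $f$ to that endpoint. There are $r(2r+1)$ edges, so some vertex $a$ receives at least $r$ of them.

Let $x^*$ put weight $1/2$ on $a$ and spread the rest over $r-1$ of these edges. For each such edge, the word $(f,a)$ has probability at least $1/(8r)$, while $|(BAx^*)_f|\le1$. The linear estimate of $x_f^*$ therefore has variance at least $(\sqrt r/2-1)^2/(8rn)=\Omega(1/n)$. The standard deviations on the support sum to $\Omega(r/\sqrt n)$, which is at most $\epsilon$ only when $n=\Omega(r^2/\epsilon^2)$.

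## 6 Sample Complexity Lower Bounds

### 6.1 Methods with error bars

A comparison at a single instance requires some restriction on the competitor, since a constant estimator is exact at one point. We require valid error bars. An *$\alpha$-valid procedure* maps a document to intervals $I_1,\dots,I_k$ such that

$$
\Pr\nolimits_x[x_i\in I_i]\ge1-\alpha\quad\text{for all }x\in\mathcal S_k\text{ and all }i.
$$

It may be randomized, take unlimited time, and be designed for a particular $x^*$. The entrywise estimate behind (1) gives such a procedure, and so does Theorem 4.2.

The next theorem uses a two-point argument of the kind developed for confidence intervals by Low (1997) and Cai et al. (2013).

**Theorem 6.1.** Let $\alpha\le1/16$ and $t_1^2=\log(1/\alpha)/(4n)$. For every $A$, every $\alpha$-valid procedure using $n$ words satisfies

$$
\mathbb E_x|I_i|\ge\tfrac15\,\omega_i(x,t_1)\quad\text{for all }x\in\mathcal S_k\text{ and all }i.
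$$

*Proof.* Let $z$ attain $\omega_i(x,t_1)$. Put $z'=(x+z)/2$, $p=Ax$ and $q=Az$. Then

$$
\mathrm{KL}(Ax\,\|\,Az')\le\chi^2(Ax\,\|\,Az')=\frac12\sum_w\frac{(p_w-q_w)^2}{p_w+q_w}\le h^2(p,q)\le t_1^2.
$$

The event $\mathcal E=\{z_i'\notin I_i\}$ has probability at most $\alpha$ under $z'$. By data processing,

$$
\Pr\nolimits_x[\mathcal E]\log(1/\alpha)-\log2\le nt_1^2.
$$

Hence $\Pr_x[\mathcal E]\le1/2$. Under $x$, the interval therefore contains both $x_i$ and $z_i'$ with probability at least $7/16$. In that case its length is at least $\omega_i(x,t_1)/2$, and $7/32\ge1/5$. ∎

**Corollary 6.2 (instance optimality).** Let $\alpha\le\min\{1/k,1/16\}$ and $\epsilon\le1$, and suppose $\sum_{i\notin S}x_i^*\le\epsilon/10$. Suppose some $\alpha$-valid procedure using $n_0$ words satisfies

$$
\sum_{i\in S}\mathbb E_x|I_i|\le\epsilon/25\quad\text{for all }x\in\mathcal S_k\text{ with }\|x-x^*\|_1\le\epsilon.
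$$

Then Algorithm 1 achieves $\|\hat x-x^*\|_1\le\epsilon$ with probability at least $1-\alpha$ from $O(n_0)$ words. The implied constant is absolute.

*Proof.* Theorem 6.1 gives $M_{S,\epsilon}(x^*,t_0)\le\epsilon/5$ for $t_0^2=\log(1/\alpha)/(4n_0)$. Apply Theorem 4.1, using $\log(k/\alpha)\le2\log(1/\alpha)$. ∎

The error bars themselves are also optimal. For such $\alpha$ and $n\le2^k$, the radius in Theorem 4.2 satisfies $t=O(t_1)$. Lemma 3.2 then gives $\omega_i(x,t)=O(\omega_i(x,t_1))$. Thus each bar that we report around $\hat x$ is at most a constant times the expected length that any valid procedure must have at the parameter $\hat x$.

### 6.2 Arbitrary estimators

We now drop the requirement of error bars. For a fixed matrix $A$, let

$$
R_r(n)=\inf_{\tilde x}\ \sup_{x\in\mathcal S_k}\mathbb E_x\|\tilde x-x\|_{(r)},
$$

where the infimum is over all estimators using $n$ words. Put $L=\sqrt{2\log(40k)}$.

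**Theorem 6.3.** Suppose that $n\ge4\kappa(A)^2r\log(40k)$, or that $R_k(n)<1/(16L)$. Then

$$
R_r(n)\ge\tfrac1{64}\,M_r(1/\sqrt n).
$$

Consequently, for every $x^*\in\mathcal S_k$, Algorithm 1 achieves $\|\hat x-x^*\|_{(r)}\le96R_r(n)$ with probability at least $1-1/k$, using $O(n\log(k\log_2(2n)))$ words.

Separate two-point bounds do not suffice here, because they use different parameters for different coordinates. The next lemma gives one prior under which all coordinates are hard.

**Lemma 6.4.** If $A$ is injective, then every admissible pair and every $r\in[k]$ satisfy

$$
R_r(n)\ge\frac{\|\sigma\|_{(r)}}{16}\min\left\{\frac1{\sqrt n},\ \frac1{L\|\sigma\|_1}\right\}.
$$

*Proof.* Let $\theta$ be half of the displayed minimum. Let $\varphi$ be the standard Gaussian density on $(F,\|\cdot\|_u)$, and define

$$
\mathcal G=\{g\in F:\ |g_j|\le L\sigma_j\text{ for all }j\}.
$$

The complement of $\mathcal G$ has Gaussian measure at most $2ke^{-L^2/2}=1/20$. For $g\in\mathcal G$, put

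$$
x(g)=\frac u2+\frac{\sigma}{2\|\sigma\|_1}+\theta g.
$$

This vector sums to one and is at least $u/2$ entrywise, so it lies in $\mathcal S_k$.

Fix an estimator $\tilde x$ and a coordinate $i$ with $\sigma_i>0$. Set $\mathcal R_i(g)=\mathbb E_{x(g)}|\tilde x_i-x(g)_i|$ on $\mathcal G$, and $\mathcal R_i(g)=0$ elsewhere. Choose $v\in F$ with $\|v\|_u=1$ and $v_i=\sigma_i$. If $g$ and $g+v$ both lie in $\mathcal G$, then

$$
\chi^2(Ax(g+v)\,\|\,Ax(g))\le2\theta^2\|v\|_u^2\le\frac1{2n}.
$$

By Pinsker's inequality, the two document distributions are within total variation distance $1/2$. Their parameters differ by $\theta\sigma_i$ in coordinate $i$, so

$$
\mathcal R_i(g)+\mathcal R_i(g+v)\ge\theta\sigma_i/2.
$$

Since $v$ is a unit vector, $\int\min\{\varphi(g),\varphi(g+v)\}\,dg=2\Pr[N(0,1)>1/2]>3/5$. Restricting to $g,g+v\in\mathcal G$ removes at most $1/10$ of this mass, leaving at least $1/2$. Therefore

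$$
2\int\mathcal R_i\varphi=\int\left[\mathcal R_i(g)\varphi(g)+\mathcal R_i(g+v)\varphi(g+v)\right]dg\ge\frac{\theta\sigma_i}{4}.
$$

Sum over the $r$ coordinates with the largest $\sigma_i$. This gives $\sup_x\mathbb E_x\|\tilde x-x\|_{(r)}\ge\theta\|\sigma\|_{(r)}/8$. ∎

*Proof of Theorem 6.3.* Under the first hypothesis, $\kappa(A)$ is finite, so $A$ is injective. The same holds under the second. Indeed, a nonzero kernel vector sums to zero. Its normalized positive and negative parts would be indistinguishable points at $\ell_1$ distance $2$, forcing $R_k(n)\ge1$.

Fix $x$, and take the admissible pair from Lemma 5.2 with $t=1/\sqrt n$. We claim that $L\|\sigma\|_1\le\sqrt n$. Under the first hypothesis, this follows from $\|\sigma\|_1\le\kappa(A)\sqrt{\pi r/2}$. Under the second, it follows from Lemma 6.4 applied with $k$ in place of $r$.

Since $L\ge2$, we have $2t\|\sigma\|_1\le1$. Lemmas 5.2 and 6.4 now give

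$$
\|\omega(x,1/\sqrt n)\|_{(r)}\le\frac{4\|\sigma\|_{(r)}}{\sqrt n}\le64R_r(n).
$$

Taking the supremum over $x$ proves the first claim. For the second, apply Theorem 4.2 with $\alpha=1/k$. The stated number of words makes its radius at most $1/\sqrt n$, so the error is at most $\frac32M_r(1/\sqrt n)$. ∎

## 7 Conclusion

We gave a polynomial-time inference algorithm whose required document length is governed by the local moduli of the topics in the document. It recovers and strengthens the main theorem of Arora et al. (2016), and on every instance it competes with all methods that give valid entrywise error bars.

Two questions remain open. The first is whether the same guarantee is possible at a cost close to the $O(nk)$ time of TLI. The second is how much an efficient estimator can gain on very short documents by giving up error bars and assuming exact sparsity.

## A Missing Proofs in Section 4

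We show that a point satisfying (5) and (6) can be found in polynomial time in every round.

Put $\mu=1/((n+1)D)$. Every entry of $\tilde Ax$ lies in $[\mu,1]$. Hence $\rho(p,q_j)\in[\sqrt\mu,1]$ and $U_j(w)\in[\sqrt\mu,1/\mu]$. Throughout the algorithm, therefore, $\pi_j\ge\mu^{3n/2}/N$. Set $\zeta=\mu^{3n/2}/(nN)$.

Consider a segment, parametrized by $[0,1]$, along which only $m$ or only one $z_j$ moves. Along it, direct differentiation gives $|\rho'|\le\mu^{-1/2}$ and $|\rho''|\le\frac12\mu^{-3/2}$. Thus

$$
d''=-\frac{2\rho''}{\rho}+\frac{2(\rho')^2}{\rho^2}\le H:=\frac{3}{\mu^2}.
$$

The weights $\pi_j$ sum to one, so $G''\le H$ as well.

If (5) or (6) fails, one of the derivatives in (7) is less than $-\zeta$. A step of size $\zeta/H\le1$ along that segment then decreases $G$ by more than $\zeta^2/(2H)$. So every feasible point within $\zeta^2/(2H)$ of the minimum satisfies (5) and (6).

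The logarithm of the inverse of this tolerance is $O(n\log((n+1)D)+\log N)$. The domain is a product of $N+1$ simplices, and $G$ is convex with an explicit gradient. The ellipsoid method (Grötschel et al., 1988) therefore finds such a point in polynomial time. For either choice of scales in Section 4, the total time is polynomial in $n$, $k$, $D$, $\log(1/\alpha)$ and, where it is used, $\log(1/\epsilon)$.

The error bars can also be computed efficiently. With $\theta=\min\{1,t^2/2\}$, the convex feasible set defining $\omega_i(\hat x,t)$ contains $(1-\theta)\hat x+\theta\mathcal S_k$, and $\omega_i(\hat x,t)\ge\theta/2$. The ellipsoid method thus gives an upper bound on $\omega_i(\hat x,t)$ with any fixed relative accuracy in polynomial time. ∎
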